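# Reversing Feedback Can Change Regret by a Polynomial Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction with expert advice on *temporal feedback graphs*, where each of $n$ rounds sees only a prescribed set of earlier rounds. The main open problem in this model is to express the minimax regret in terms of the graph. The usual candidates, such as clique covers, independent sets and their semidefinite relaxations, are unchanged when all observations are reversed. Reversal is known to change the regret by a factor of order $(\log n)^{1/4}$ on some graphs, which leaves room for such a characterization up to logarithmic factors. We show that none exists: for any fixed number of experts, reversal can change the regret by a factor $n^{1/118}$. The same construction separates linear regret from regret $n2^{-\Omega(\sqrt{\log n})}$. It also yields networks of cooperating agents on which bounded predictions are polynomially worse than unbounded ones.

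## 1 INTRODUCTION

In *prediction with expert advice* [4], a learner repeatedly chooses a distribution $p_t$ over $K$ experts. An adversary then reveals a gain vector $\gamma_t\in[-1,1]^K$, and the learner earns $\langle p_t,\gamma_t\rangle$. The *regret* is the amount by which the best expert outperforms the learner. Write $p(z)$ for the distribution proportional to $(e^{\eta z_i})_{i\le K}$. On any sequence of length $m$, the exponential weights policy $p_t=p(\sum_{s<t}\gamma_s)$ satisfies

$$\max_i\sum_{t=1}^m\gamma_{t,i}-\sum_{t=1}^m\langle p_t,\gamma_t\rangle\le\frac{\ln K}{\eta}+\frac{\eta m}{2}.\tag{1}$$

This is [4, Theorem 2.2], rescaled to our range of gains.

The guarantee relies on access to the whole past. Delays, bounded memory and decentralization all restrict this access. Gatmiry and Schneider [6] model such restrictions by a directed graph $G$ on the rounds, which lists the gains that each decision may use. They raise the problem of determining the minimax regret $R_K(G)$.

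Their upper bound takes the same value on $G$ and on the reversed graph $G^{\rm rev}$. So does every parameter of the underlying undirected graph, including the independence number, the clique cover number and the Lovász number. Li and Li [8] recently constructed graphs on $n$ rounds with $R_2(G)/R_2(G^{\rm rev})=\Omega((\log n)^{1/4})$. No such parameter is therefore correct up to a constant. It remained open whether one of them is correct up to logarithmic factors, as the independence number is for bandits with side observations.

We answer this question in the negative and obtain three separations, the first two for every fixed $K\ge2$.

First, there are acyclic graphs with
$$R_K(G)\ge n^{1/118}\,R_K(G^{\rm rev}).$$
The ratio never exceeds $O(\sqrt n)$, so its largest value is $n^{\Theta(1)}$.

Second, the regret can be linear in one direction and at most $n2^{-\sqrt{\log_2n}/5}$ in the other. The corresponding bound in [8] is $O(n/(\log n)^{1/4})$.

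Third, we construct networks of $N$ agents on which confining predictions to $[-1,1]$ multiplies the regret by at least $N^{1/118}$, at every horizon $T\ge N$ (Section 5).

## 2 RELATED WORK

Restricted access to the past has been studied for specific patterns, such as delayed feedback [12] and bounded recall [11]. Gatmiry and Schneider [6] treat arbitrary patterns. They run exponential weights on *orders*, which are sets of rounds in which each round sees all the earlier ones, and they mix the resulting predictions. They prove that this is optimal up to a constant for two experts on transitive graphs, and ask whether it is optimal in general.

Summing regret over a cover by cliques is an older technique, used for bandits with side observations by Mannor and Shamir [10] and by Caron et al. [2]. Cesa-Bianchi et al. [3] apply it to networks in which an adversary activates agents and neighbors see each other's losses. They obtain regret $O(\sqrt{\overline\chi T})$ and a lower bound $\Omega(\sqrt{\alpha T})$, where $\overline\chi$ and $\alpha$ are the clique cover and independence numbers.

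The closest work is that of Li and Li [8]. Their graphs force linear regret in one direction and admit regret $O(n/\sqrt m)$ in the other, provided that $n\ge\exp(Cm^2)$. We need only $n\ge\exp(C\log^2m)$ for this conclusion, although their lower bound has a better constant and their graphs can have arbitrarily large girth.

Our upper bound follows their scheme: each round feeds one sample per earlier batch to exponential weights, a few sampling plans are fixed in advance by a union bound, and unwanted observations are deleted. The adversary and the graph are new. Their rounds are indexed by strings and matchings, whereas ours are indexed by quadratic forms. Shrinking a construction by passing to low-degree polynomials, with steps given by products of linear forms, is the idea of the short code of Barak et al. [1]. Our adversary creates a version of what Lerman et al. [7] call a majority illusion.

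The graphs considered here should not be confused with the feedback graphs of the bandit literature [10]. There the vertices are actions, and the observations depend on the learner's choices. Here the vertices are rounds, and the observations are fixed in advance.

## 3 TEMPORAL FEEDBACK GRAPHS

A temporal feedback graph $G$ consists of a set $V$ of $n$ rounds and, for each $v\in V$, a set $S_v\subseteq V\setminus\{v\}$ of rounds that $v$ *observes*. All our graphs are acyclic, so the rounds can be played in an order in which each observes only earlier ones. In $G^{\rm rev}$, round $u$ observes $v$ exactly when $v$ observes $u$ in $G$. Two rounds are *adjacent* if one observes the other.

An oblivious adversary chooses gains $g_v\in[-1,1]^K$. A policy, which knows $G$, plays at round $v$ a distribution $p_v$ that depends only on $(g_u)_{u\in S_v}$. The minimax regret is

$$R_K(G):=\inf_{(p_v)}\ \sup_g\ \Big(\max_i\sum_v g_{v,i}-\sum_v\langle p_v,g_v\rangle\Big).$$

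The regret is linear in each $p_v$, so randomization does not reduce its expectation. We use three elementary facts.

* **Rounding.** It suffices to give a policy for gains in $\{\pm1\}^K$. Round all gains independently to signs with the same means. The learner's expected gain is unchanged because $v\notin S_v$, and the expected gain of the best expert does not decrease.
* **Deletion.** Deleting rounds does not increase $R_K$, since their gains may be set to zero.
* **Union.** $R_K$ is subadditive over disjoint unions.

Our lower bounds use the *sign game*, in which the adversary chooses $y\in\{\pm1\}^V$ and round $v$ predicts a number $x_v\in[-1,1]$ from $(y_u)_{u\in S_v}$. Its value is

$$R(G):=\inf_{(x_v)}\ \max_y\ \Big(\Big|\sum_v y_v\Big|-\sum_v x_vy_v\Big).$$

Taking $g_v=(y_v,-y_v,\dots,-y_v)$ shows that $R(G)\le R_K(G)$ for every $K\ge2$. The main symbols are listed in Table 1.

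| | |
|---|---|
| $n$, $K$ | numbers of rounds and experts |
| $S_v$ | rounds observed by $v$ |
| $R_K(G)$, $R(G)$ | minimax regret, value of the sign game |
| $q$, $d$ | a prime, a dimension |
| $\mathcal L$, $\mathcal Q$ | linear and quadratic forms on $\mathbb F_q^d$ |
| $m$, $M$ | number of batches, number of plans per round |

Table 1: Notation

### 3.1 LOWER BOUND

We begin with a condition that forces large regret, however many observations each round receives. A *$\rho$-field* on $G$ is a centered Gaussian vector $(h_v)_{v\in V}$ with unit variances such that, for every $v$,

$$\mathbb E[h_uh_v]=\rho\quad(u\in S_v),\qquad \mathbb E[h_uh_{u'}]=\rho^2\quad(u,u'\in S_v,\ u\ne u').\tag{2}$$

A $\rho$-field restricts to every induced subgraph. Independent $\rho$-fields on several graphs form a $\rho$-field on their disjoint union.

The proof below uses two adversaries. The first tosses independent biased coins, which forces a good policy to follow the bias it sees. The second also shows each round independent biased coins, but the bias usually points the wrong way.

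**Theorem 1.** *If $G$ has a $\rho$-field with $0<\rho\le1/2$, then $R(G)\ge\rho n/800$.*

*Proof.* Fix a policy, and let $\varepsilon n$ be its worst-case regret. For $\mu\in[-1,1]$, let $r_v(\mu)$ be the expectation of $x_v$ when the signs observed by $v$ are independent with mean $\mu$. Put $r:=\frac1n\sum_vr_v$, so that $|r|\le1$.

Suppose first that all the signs are independent with mean $\mu$. The expected regret is then at least $n(|\mu|-\mu r(\mu))$. Therefore

$$|r(\mu)-\operatorname{sgn}\mu|\le\varepsilon/|\mu|\qquad\text{for all }\mu\neq0.\tag{3}$$

For the second adversary, let $\sigma:=\sqrt{1-\rho^2}$ and $y_v:=\psi(h_v/\sigma)$, where

$$\psi(z):=\begin{cases}-\operatorname{sgn}z&\text{if }|z|\le1,\\ \operatorname{sgn}z&\text{if }|z|>1.\end{cases}$$

Fix $v$. By (2), the variables $\xi_u:=(h_u-\rho h_v)/\sigma$, for $u\in S_v$, have unit variance and are uncorrelated with each other and with $h_v$. Being jointly Gaussian, they are independent of each other and of $h_v$. We have $y_u=\psi(\rho h_v/\sigma+\xi_u)$. Conditionally on $h_v$, the signs observed by $v$ are thus independent with mean $F(\rho h_v/\sigma)$, where

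$$F(z):=\mathbb E\,\psi(z+\xi)=2\Phi(z+1)-2\Phi(z)+2\Phi(z-1)-1.$$

Here $\xi$ is standard normal and $\Phi$ is its distribution function. The function $F$ is odd, and

$$F'(z)=2\Phi'(z)\big(2e^{-1/2}\cosh z-1\big)\ge0.426\,\Phi'(z).$$

Hence $F$ is strictly increasing, and $F'\ge1/6$ on $[0,1/32]$.

Let $h$ be standard normal and $Y:=F(\rho h/\sigma)$, so that $\operatorname{sgn}Y=\operatorname{sgn}h$. The expected gain of the policy is $n\,\mathbb E[\psi(h/\sigma)r(Y)]$. Since $|\sum_vy_v|\ge0$,

$$\varepsilon\ge-\mathbb E[\psi(h/\sigma)\operatorname{sgn}h]-\mathbb E\,|r(Y)-\operatorname{sgn}Y|.\tag{4}$$

The first term equals $2\,\mathbb P(|h|\le\sigma)-1$. It is at least $0.226$, because $\sigma\ge\sqrt3/2$ and $\mathbb P(|h|\le\sqrt3/2)>0.613$.

For the second term, the event $|h|<1/16$ has probability at most $0.05$ and contributes at most $0.1$. Outside this event, $|Y|\ge F(\rho/16)\ge\rho/96$, so (3) gives $|r(Y)-\operatorname{sgn}Y|\le96\varepsilon/\rho$.

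Inequality (4) now gives $\varepsilon\ge0.126-96\varepsilon/\rho$. Therefore $\varepsilon\ge0.126\rho/97>\rho/800$. $\square$

### 3.2 QUADRATIC FORMS

We now build a random graph $H$ whose reversal has a $\rho$-field. Fix $K\ge2$, a prime $q$, and integers $m\ge2$ and $d$ with

$$q^{d-3}\ge Km^3.\tag{5}$$

Let $\mathcal L$ and $\mathcal Q$ be the spaces of homogeneous polynomials of degrees one and two in $d$ variables over $\mathbb F_q$. The rounds are the pairs $(t,Q)\in\{1,\dots,m\}\times\mathcal Q$, and we call $t$ the *batch* of the round. Their number is

$$n_0:=m|\mathcal Q|=mq^{d(d+1)/2}.$$

Each round $v=(t,Q)$ draws $M:=Km$ *plans*, and all plans are independent. A plan consists of independent uniform forms $w,a_1,\dots,a_{t-1}\in\mathcal L$. For each $s<t$, it makes one *request*, with *target* $(s,Q+a_sw)$ and *label* $(a_s,w)$.

A request with label $(a,w)$ is *bad* in either of two cases:

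* $a$ and $w$ are linearly dependent;
* another request with the same target has a label $(a',w')$ such that $a,w,a',w'$ are linearly dependent.

All other requests are *good*. In $H$, each round observes the targets of its good requests. Targets lie in earlier batches, so $H$ and $H^{\rm rev}$ are acyclic.

**Lemma 1.** *For every outcome of the plans, $H^{\rm rev}$ has a $(1/q)$-field.*

*Proof.* Take independent standard normal variables $\zeta_x,\zeta'_x$ for $x\in\mathbb F_q^d$, and set

$$h_{(t,Q)}:=q^{-d/2}\sum_x\Big(\zeta_x\cos\frac{2\pi Q(x)}q+\zeta'_x\sin\frac{2\pi Q(x)}q\Big).$$

Write $e(b):=\exp(2\pi\mathrm ib/q)$. Rounds with forms $Q$ and $Q'$ have covariance $\operatorname{Re}\mathbb E_x\,e(Q(x)-Q'(x))$, where $x$ is uniform. In particular, the variances equal one.

Linearly independent linear forms take independent uniform values at $x$. Moreover, $\mathbb E\,e(\pm bc)=\mathbb P(b=0)=1/q$ for independent uniform $b,c\in\mathbb F_q$.

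In $H^{\rm rev}$, a round $u$ observes the rounds that sent it a good request. If $v$ sent a good request with label $(a,w)$, the forms of $u$ and $v$ differ by $aw$. Their covariance is therefore $1/q$. If $v'\neq v$ sent a good request with label $(a',w')$, the forms of $v$ and $v'$ differ by $a'w'-aw$. The four linear forms are independent, so this covariance is $1/q^2$. $\square$

**Lemma 2.** *With probability at least $5/8$, there are at most $2n_0M$ bad requests.*

*Proof.* Fix a plan and one of its requests. The label $(a,w)$ is linearly dependent with probability at most $q^{-d}+q^{1-d}\le q^{3-d}$.

Now condition on this plan, and suppose that $a,w$ are independent. Let $(s,Q^*)$ be the target. Let $B$ be the set of pairs $(a',w')$ for which $a,w,a',w'$ are dependent. A uniform pair lies in $B$ with probability at most $q^{2-d}+q^{3-d}\le\frac32q^{3-d}$.

Every other request with this target belongs to another plan, and so is unaffected by the conditioning. Fix a batch $t'>s$ and an index $j\le M$, and consider the $j$-th plans of all rounds in that batch. The expected number of conflicting requests that they make is at most

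$$\sum_{Q'\in\mathcal Q}\mathbb P\big(Q'+a'w'=Q^*,\ (a',w')\in B\big)=\mathbb P\big((a',w')\in B\big).$$

There are at most $(m-1)M$ pairs $(t',j)$. The fixed request is therefore bad with probability at most $\frac32mMq^{3-d}$, which is at most $3/(2m)$ by (5).

There are at most $n_0Mm/2$ requests, so at most $\frac34n_0M$ are bad in expectation. Markov's inequality gives the claim. $\square$

### 3.3 COSET-HEDGE POLICY

The forms requested by one plan are uniform samples from the coset $Q+\mathcal Lw$, which also contains the form of the current round. If we pick one member of such a coset in each batch, we obtain a clique in the graph of all possible requests. The following policy imitates exponential weights on a random clique of this kind.

**Algorithm 1** Coset-Hedge, action at round $v$

```
η ← sqrt(ln K / m)
for j = 1, ..., M do
  z_j ← sum of g_u over the targets u of the good requests in plan j of v
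end for
play (p(z_1) + ... + p(z_M)) / M
```

**Theorem 2.** *With probability at least $3/8$ over the plans, the worst-case regret of Coset-Hedge on $H$ is at most $6n_0\sqrt{(\ln K)/m}$ over gains in $\{\pm1\}^K$. For such plans, the same quantity bounds $R_K(H)$.*

*Proof.* Fix an array $g$ of gains in $\{\pm1\}^K$, and put $g^*:=\max_i\sum_vg_{v,i}$. Let $Z(g)$ be the total gain that Algorithm 1 would earn if it used all requests, good or bad. We bound the mean of $Z(g)$, then its deviations, and finally the effect of the bad requests.

Let $Q\in\mathcal Q$ and $w,a_1,a_2,\ldots\in\mathcal L$ be independent and uniform. Then

$$\mathbb E Z(g)=|\mathcal Q|\sum_{t=1}^m\mathbb E\Big\langle p\Big(\sum_{s<t}g_{(s,Q+a_sw)}\Big),\,g_{(t,Q)}\Big\rangle.$$

Now take independent uniform $Q_0\in\mathcal Q$ and $w,b_1,\dots,b_m\in\mathcal L$, and put $\gamma_s:=g_{(s,Q_0+b_sw)}$. For each $t$, the tuple

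$$(Q_0+b_tw,\ w,\ b_1-b_t,\ \dots,\ b_{t-1}-b_t)$$

has the same law as $(Q,w,a_1,\dots,a_{t-1})$. Consequently,

$$\mathbb EZ(g)=|\mathcal Q|\ \mathbb E\sum_{t=1}^m\Big\langle p\Big(\sum_{s<t}\gamma_s\Big),\gamma_t\Big\rangle.$$

We apply (1) to each realization of $\gamma_1,\dots,\gamma_m$. With our choice of $\eta$, its right-hand side equals $\frac32\eta m$. Each form $Q_0+b_sw$ is uniform, so

$$|\mathcal Q|\ \mathbb E\max_i\sum_t\gamma_{t,i}\ge|\mathcal Q|\max_i\sum_t\mathbb E\gamma_{t,i}=g^*.$$

It follows that

$$\mathbb EZ(g)\ge g^*-\tfrac32\eta n_0.\tag{6}$$

Next, $Z(g)$ is a sum of $n_0M$ independent terms, one for each plan, all lying in $[-1/M,1/M]$. By Hoeffding's inequality,

$$\mathbb P\big(Z(g)<\mathbb EZ(g)-2\eta n_0\big)\le e^{-2\eta^2n_0M}=e^{-2n_0K\ln K}\le2^{-2Kn_0}.$$

There are $2^{Kn_0}$ arrays. Combining a union bound with (6), with probability at least $3/4$ we have

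$$Z(g)\ge g^*-\tfrac72\eta n_0\quad\text{for all }g.\tag{7}$$

Finally, let $\gamma,\gamma'\in[-1,1]^K$. The derivative of $\tau\mapsto\langle p(z+\tau\gamma),\gamma'\rangle$ is $\eta$ times the covariance of $\gamma_i$ and $\gamma'_i$ under $i\sim p(z+\tau\gamma)$. Its absolute value is at most $\eta$. Dropping one request therefore changes the total gain by at most $\eta/M$.

On the event of Lemma 2, dropping all the bad requests costs at most $2\eta n_0$, for every $g$. This event and (7) hold together with probability at least $3/8$. The regret is then at most $\frac{11}2\eta n_0$ on every array of signs. Rounding gives the bound on $R_K(H)$. $\square$

**Remark.** The two directions differ in how observations are grouped. A round of $H$ sees many samples that share one form $w$, and it can apply a nonlinear rule to each such group. A round of $H^{\rm rev}$ sees at most one sample for each $w$.

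## 4 THE REVERSAL GAP

The lower bound of Section 3 depends on $q$, and the upper bound depends on $m$. The two parameters are linked only through the size of the graph.

**Theorem 3.** *Let $K,m\ge2$, let $q$ be prime, and let $d$ be an integer with $q^{d-3}\ge Km^3$. For every $n\ge mq^{d(d+1)/2}$, there is an acyclic graph $G$ on $n$ rounds that has a $(1/q)$-field and satisfies*

$$R_K(G)\ge\frac{n}{800\,q},\qquad R_K(G^{\rm rev})\le12\,n\sqrt{\frac{\ln K}{m}}.$$

*Proof.* Fix a graph $H$ that satisfies the bound of Theorem 2. Take $\lceil n/n_0\rceil\le2n/n_0$ disjoint copies of $H^{\rm rev}$, and delete rounds until $n$ remain. Call the result $G$.

By Lemma 1, $G$ has a $(1/q)$-field, so Theorem 1 gives the lower bound. The upper bound follows from the union and deletion properties of $R_K$. $\square$

A large prime in fixed dimension gives a polynomial ratio. The prime $2$ in large dimension keeps the hard direction linear.

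**Corollary 1.** *Fix $K\ge2$. For every sufficiently large $n$, there are acyclic graphs $G_1$ and $G_2$ on $n$ rounds such that*

1. $R_K(G_1)\ge n^{1/118}\,R_K(G_1^{\rm rev})$;
2. $R_K(G_2)\ge n/1600$ *and* $R_K(G_2^{\rm rev})\le n\,2^{-\sqrt{\log_2n}/5}$.

*Proof.* For the first claim, Bertrand's postulate gives a prime $q$ with $\frac12n^{1/176}\le q\le n^{1/176}$. Take

$$d=18,\qquad m=\lfloor q^5/K^{1/3}\rfloor.\tag{8}$$

Then $Km^3\le q^{15}$ and $mq^{171}\le n$, so Theorem 3 applies. The ratio of the two regrets is at least

$$\frac{\sqrt{m/\ln K}}{9600\,q}=\Omega_K(q^{3/2})=\Omega_K(n^{3/352}).$$

The claim follows because $3/352>1/118$.

For the second claim, take $q=2$, $m=2^j$ and $d=3j+3+\lceil\log_2K\rceil$. Then (5) holds, and $\log_2n_0=\frac92j^2+O_K(j)$. The largest $j$ with $n_0\le n$ is thus $\frac13\sqrt{2\log_2n}-O_K(1)$. The regret of the reversed graph is $O_K(n2^{-j/2})$, and the claim follows because $\sqrt2/6>1/5$. $\square$

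**Corollary 2.** *Fix $K\ge2$, and let $f$ be any graph parameter with $f(G)=f(G^{\rm rev})$. Suppose that $f(G)/C_n\le R_K(G)\le C_nf(G)$ for every acyclic graph on $n$ rounds. Then $C_n\ge n^{1/236}$ for all sufficiently large $n$.*

*Proof.* The assumption gives $R_K(G_1)\le C_n^2R_K(G_1^{\rm rev})$. $\square$

**Remark.** A sum $X$ of $\ell$ independent fair signs satisfies $\mathbb EX^4\le3\ell^2$. By Hölder's inequality,

$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}\ge\sqrt{\ell/3}.\tag{9}$$

Playing fair signs therefore shows that $\sqrt{n/3}\le R_K(G)\le2n$ for every graph. The largest reversal ratio on $n$ rounds thus lies between $n^{1/118}$ and $O(\sqrt n)$.

## 5 NETWORKS OF AGENTS

We next apply the construction to the cooperative model of [3], with linear losses in one dimension. The agents are the $N$ vertices of a known undirected graph $\Gamma$. An oblivious adversary chooses active agents $v_1,\dots,v_T$ and gains $y_1,\dots,y_T\in[-1,1]$. At time $t$, agent $v_t$ predicts $x_t$. The pair $(v_t,y_t)$ is then revealed to $v_t$ and its neighbors, and there is no other communication. The regret is $|\sum_ty_t|-\sum_tx_ty_t$.

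Let $R^{\rm box}_T(\Gamma)$ be the minimax regret when predictions must lie in $[-1,1]$, which is the two-expert problem. Let $R^{\rm free}_T(\Gamma)$ be the minimax regret when they may be arbitrary real numbers. For a single agent the two have the same order. Indeed, Cutkosky and Orabona [5] give a general reduction from constrained to unconstrained online linear optimization that loses only a constant factor. On networks the loss can be polynomial.

Write $J$ for the all-ones matrix. We say that a symmetric matrix $W$ *fits* a graph if $W-J$ is positive semidefinite and $W_{uv}=0$ for all distinct nonadjacent $u,v$. The Lovász number [9] can be written as

$$\vartheta(\Gamma)=\min\{\max_vW_{vv}:W\text{ fits }\Gamma\},$$

and it satisfies $\alpha\le\vartheta\le\overline\chi$.

**Theorem 4.** *For every sufficiently large $N$, there is a network $\Gamma$ on $N$ agents such that, for all $T\ge N$,*

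$$R_T^{\rm box}(\Gamma)\ \ge\ N^{1/118}\sqrt{\vartheta(\Gamma)\,T}\ \ge\ N^{1/118}\,R_T^{\rm free}(\Gamma).$$

The proof uses two lemmas. The first converts small regret in one direction into a matrix that ignores direction. Its step from orthogonal vectors to a regret lower bound also appears in the proof of [8, Proposition 5].

**Lemma 3.** *Every temporal feedback graph $H$ is fitted by a matrix $W$ with $\operatorname{tr}W\le(\pi R(H)/2)^2$.*

*Proof.* The problem of minimizing $\operatorname{tr}W$ over fitting matrices has the semidefinite dual

$$\max\big\{\langle J,X\rangle:\ X\succeq0,\ X_{vv}=1\text{ for all }v,\ X_{uv}=0\text{ for adjacent }u,v\big\}.$$

Both programs are strictly feasible, as a large multiple of the identity and $X=I$ show. They therefore attain a common value $\theta^2>0$.

Write an optimal $X$ as the Gram matrix of unit vectors $e_v$. The unit vector $c:=\sum_ve_v/\theta$ satisfies $\sum_v\langle c,e_v\rangle=\theta$. Keeping $c$ fixed, negate each $e_v$ with $\langle c,e_v\rangle<0$. This preserves orthogonality and does not decrease the sum.

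Let $\zeta$ be a standard Gaussian vector, and put $y_v:=\operatorname{sgn}\langle e_v,\zeta\rangle$. Each $y_v$ is a fair sign independent of $(y_u)_{u\in S_v}$, so every policy has expected gain zero. By the arcsine formula for Gaussian signs,

$$R(H)\ge\mathbb E\Big[\operatorname{sgn}\langle c,\zeta\rangle\sum_vy_v\Big]=\frac2\pi\sum_v\arcsin\langle c,e_v\rangle\ge\frac{2\theta}\pi.\qquad\square$$

The second lemma extends a lower bound with one round per agent to every longer horizon.

**Lemma 4.** *Let $G$ be an acyclic graph on $N$ rounds with underlying undirected graph $\Gamma$. For all $T\ge N$,*
$$R_T^{\rm box}(\Gamma)\ge\tfrac13\sqrt{T/N}\ R(G).$$

*Proof.* Let $\ell$ be the largest odd integer not exceeding $T/N$, so that $\ell\ge T/(3N)$. Order the agents so that $S_v$ precedes $v$, and activate each agent for $\ell$ consecutive steps. Any remaining steps have gain zero. The neighbors activated before $v$ are exactly those in $S_v$.

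Let $b$ be uniform on $\{\pm1\}^\ell$, and let $\operatorname{maj}(b)$ be the sign of its sum. Put $\beta:=\mathbb E|\sum_ib_i|$. By (9), $\beta\ge\frac13\sqrt{T/N}$.

Given $y\in\{\pm1\}^N$, draw the blocks of gains independently, the block of $v$ being uniform among those with majority $y_v$. This block has density $1+y_v\operatorname{maj}(b)$ with respect to the uniform law, and its expected sum is $\beta y_v$.

Fix a network policy with predictions in $[-1,1]$. Let $x_{v,i}(b_{<i})$ be the $i$-th prediction of $v$ when its own block begins with $b_{<i}$, averaged over the blocks of $S_v$. This function depends on $y$ only through $(y_u)_{u\in S_v}$. Since $\mathbb E[x_{v,i}(b_{<i})b_i]=0$, the expected gain of $v$ is

$$y_v\sum_{i=1}^\ell\mathbb E\big[x_{v,i}(b_{<i})\,\kappa_i(b_{<i})\big],\qquad\text{where }\kappa_i(b_{<i}):=\mathbb E[b_i\operatorname{maj}(b)\mid b_{<i}].$$

Majority is monotone, so $\kappa_i\ge0$. Also, $\sum_i\mathbb E\kappa_i=\beta$. The expected gain of $v$ is therefore $\beta\bar x_vy_v$, where $\bar x_v\in[-1,1]$ is a function of $(y_u)_{u\in S_v}$.

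By Jensen's inequality, the expected network regret is at least $\beta(|\sum_vy_v|-\sum_v\bar x_vy_v)$. The functions $\bar x_v$ form a policy for the sign game on $G$, so some $y$ makes this quantity at least $\beta R(G)$. $\square$

*Proof of Theorem 4.* The second inequality holds on every network. Let $W$ attain $\vartheta=\vartheta(\Gamma)$, put $\lambda:=(\vartheta T)^{-1/2}$, and predict

$$x_t:=\lambda\sum_{s<t}W_{v_tv_s}y_s.$$

This uses only gains that $v_t$ has seen. Let $z_v$ be the sum of the gains at the steps where $v$ is active, and let $S:=\sum_ty_t$. Then

$$\sum_tx_ty_t=\frac\lambda2\Big(z^\top Wz-\sum_tW_{v_tv_t}y_t^2\Big)\ge\frac\lambda2(S^2-\vartheta T).$$

Since $|S|-\lambda S^2/2\le1/(2\lambda)$, the regret is at most $\sqrt{\vartheta T}$.

For the first inequality, apply Theorem 3 with $K=2$ and $n=2N$, choosing $q$, $d$ and $m$ as in (8). Put $\delta:=12\sqrt{(\ln2)/m}$, so that $R(G^{\rm rev})\le2N\delta$. By Lemma 3, some matrix $W$ fits $G^{\rm rev}$ and has trace at most $\pi^2\delta^2N^2$. Adjacency is the same in both directions, so $W$ also fits $G$.

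Let $G'$ be the subgraph of $G$ induced by the $N$ rounds with the smallest diagonal entries of $W$, and let $\Gamma$ be its underlying graph. All diagonal entries are positive, so each retained entry is at most $\operatorname{tr}W/N$. The corresponding principal submatrix fits $\Gamma$. Hence

$$\sqrt{\vartheta(\Gamma)T}\le\pi\delta\sqrt{NT}.$$

On the other hand, $G'$ inherits the $(1/q)$-field of $G$. Theorem 1 and Lemma 4 give

$$R_T^{\rm box}(\Gamma)\ge\frac{\sqrt{NT}}{2400\,q}.$$

The ratio of these two bounds is $1/(2400\pi q\delta)=\Omega(N^{3/352})$, which exceeds $N^{1/118}$ for large $N$. $\square$

## 6 CONCLUSION AND FUTURE WORK

We have shown that the direction of observations can have a polynomial effect on minimax regret, for any fixed number of experts. A characterization of regret on temporal feedback graphs must therefore depend on direction, even if it is allowed to be off by a factor $n^{o(1)}$. On undirected networks, the same construction shows that two-expert regret can exceed $\sqrt{\vartheta T}$ by a polynomial factor in the number of agents. It also rules out a reduction from bounded to unbounded predictions with subpolynomial loss.

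Two quantitative questions remain. We did not optimize the exponent $1/118$, and the best exponent may lie anywhere up to $1/2$. We also do not know whether linear regret in one direction is compatible with regret $n^{1-c}$ in the other, or whether the factor $2^{\Theta(\sqrt{\log n})}$ in Corollary 1 is the true limit.

## References

[1] B. Barak, P. Gopalan, J. Håstad, R. Meka, P. Raghavendra, and D. Steurer. Making the long code shorter. In *FOCS*, 2012.

[2] S. Caron, B. Kveton, M. Lelarge, and S. Bhagat. Leveraging side observations in stochastic bandits. In *UAI*, 2012.

[3] N. Cesa-Bianchi, T. Cesari, and C. Monteleoni. Cooperative online learning: Keeping your neighbors updated. In *ALT*, 2020. arXiv:1901.08082.

[4] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[5] A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. In *COLT*, 2018.

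[6] K. Gatmiry and J. Schneider. Adversarial online learning with temporal feedback graphs. In *COLT*, 2024. arXiv:2407.00571.

[7] K. Lerman, X. Yan, and X.-Z. Wu. The "majority illusion" in social networks. *PLoS ONE*, 11(2), 2016.

[8] S. Li and J. Li. The direction of feedback can determine online learnability. arXiv:2612.33697, 2026.

[9] L. Lovász. On the Shannon capacity of a graph. *IEEE Transactions on Information Theory*, 25(1):1–7, 1979.

[10] S. Mannor and O. Shamir. From bandits to experts: On the value of side-observations. In *NIPS*, 2011.

[11] J. Schneider and K. Vodrahalli. Online learning with bounded recall. In *ICML*, 2024.

[12] M. J. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 48(7):1959–1976, 2002.
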